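# A WEYL–HORN THEOREM FOR CONVERGENCE RATES OF NONLINEAR ILL-POSED EQUATIONS UNDER GENERAL SOURCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for nonlinear ill-posed equations, such as that of Argyros and George (2014), are called order optimal because they are best possible for the linearized equation. We determine what the linearizations imply when there is no nonlinearity condition, assuming only that the singular values of the derivative are bounded, throughout the source set, by a given null sequence. On source sets defined by spectral tails in Hilbert space, a concave rate is attained by some such operator and some method if and only if it satisfies product inequalities of Weyl–Horn type. Hence on these sets the order optimal rate can never be improved from $O$ to $o$, although it can be beaten along a sequence of noise levels. On the classical source sets it is a lower bound at all small noise levels, both for polynomially decaying spectra and for exponentially decaying spectra with logarithmic source conditions. We prove the matching upper bound for $C^1$ monotone operators under a one-sided center-type condition, and apply the lower bound to the backward two-dimensional Navier–Stokes problem.

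**Mathematics Subject Classification:** 47J06, 65J20, 47A52, 15A42.

**Keywords:** Nonlinear ill-posed problems, order optimality, singular values, source condition, monotone operator.

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, with $X$ separable and infinite-dimensional, and let $F:D(F)\subset X\to Y$. This paper asks how accurately a solution $\hat x$ of

$$F(x)=y \tag{1.1}$$

can be recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. If $\hat x$ is known to lie in a set $N$, the best worst-case error is

$$\Delta(\delta,N)=\inf_R\ \sup\{\|R(y^\delta)-x\| : x\in N,\ \|F(x)-y^\delta\|\le\delta\}, \tag{1.2}$$

where $R$ runs over all maps from $Y$ to $X$. We write $U(x,r)$ for an open ball, and $f\asymp g$ if $f/g$ lies between two positive constants.

When $Y=X$ and $F$ is monotone, that is, $\langle F(x)-F(x'),x-x'\rangle\ge0$, a standard method is Lavrentiev regularization,

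$$F(x)+\alpha(x-x_0)=y^\delta .$$

Tautenhahn [21] analyzed it under Hölder source conditions, and Mahale and Nair [13] under general ones. Argyros and George [1] moved the hypotheses to the known point $x_0$. With a center-type condition on $F'$ and the source condition

$$\hat x-x_0=\varphi(F'(x_0))v,\qquad \|v\|\le1, \tag{1.3}$$

they obtained the error bound $O(\psi^{-1}(\delta))$, where $\psi(t)=t\varphi^{-1}(t)$.

This rate is called order optimal because it is best possible for linear equations [16]. Whether the linearized equations say anything about (1.1) without a nonlinearity condition is an old question. The examples of Engl, Kunisch and Neubauer [5] and of Schock [20] show that an equation and its linearization need not be ill-posed together. Hofmann and Scherzer [6], and recently Kindermann and Hofmann [10], therefore link the two through nonlinearity conditions. Koch, Rüland and Salo [12] also point out the lack of a direct relation. Following Mandache [14], they prove instability by estimating the entropy of the nonlinear image $F(N)$.

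We show that there is an exact relation at the level of the worst-case error, and that it needs no nonlinearity condition. Fix $x_0\in X$, an orthonormal basis $(e_k)$, and positive nonincreasing null sequences $(b_k)$ and $(\sigma_k)$. With $z_k=\langle z,e_k\rangle$, put

$$S=\Big\{x_0+z:\ \sum_k \frac{z_k^2}{b_k^2}\le1\Big\}\ \subset\ M=\Big\{x_0+z:\ \sum_{j\ge k}z_j^2\le b_k^2\ \text{ for all }k\Big\}. \tag{1.4}$$

If $F'(x_0)e_k=\sigma_ke_k$ and $b_k=\varphi(\sigma_k)$, then $S$ is the set described by (1.3). The set $M$ is the corresponding tail set, which characterizes the rate in the converse theorems of the linear theory [7, 18].

Consider all operators $F$ for which the $k$-th singular value of $F'(u)$ is at most $\sigma_k$, for all $k$ and all $u\in M$. Let $\rho$ be an increasing bijection of $[0,\infty)$ with $\rho(\delta)/\delta$ nonincreasing. Our main result, Theorem 3.8, states that one of these operators has $\Delta(\delta,M)=O(\rho(\delta))$ if and only if, for some $C>0$,

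$$\prod_{k=1}^n\rho^{-1}(b_k/C)\le\prod_{k=1}^n b_k\sigma_k\qquad\text{for all }n. \tag{1.5}$$

For linear operators, the same inequality must hold factor by factor. So a nonlinear equation can be much more stable than all of its linearizations at some noise levels, but its rate on $M$ cannot be $o(\psi^{-1}(\delta))$.

Condition (1.5) has the form of the conditions of Weyl [24] and Horn [8] relating eigenvalues to singular values. To prove necessity, we combine the volume argument behind Besicovitch's cube inequality [2] with Kirszbraun's theorem, which was used to construct stable decoders in [3]. To prove sufficiency, we combine Horn's theorem with fast oscillations in the spirit of Nash [17]. In finite dimensions, the same product conditions govern the existence of Lipschitz maps with prescribed singular values [4].

Section 2 contains the assumptions and two auxiliary propositions. The error estimates and the main result are in Section 3, and Section 4 gives examples.

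## 2. Basic assumptions and preliminary results

For a bounded linear operator $T$, let

$$s_k(T)=\sup_{\dim V=k}\ \min_{h\in V,\ \|h\|=1}\|Th\|.$$

These are the singular values when $T$ is compact. They depend continuously on $T$ and do not increase when $T$ is restricted to a subspace or composed with contractions. From now on, $N$ is one of the convex sets $S$ and $M$.

**Assumption 2.1.**

(1) $N$ lies in the interior of $D(F)$, $F$ has a bounded linear Gâteaux derivative at each $u\in N$, and $\sup_{u\in N}\|F'(u)\|<\infty$.

(2) There is $K\ge1$ such that $s_k(F'(u))\le K\sigma_k$ for all $k$ and all $u\in N$.

By (1), $F$ is Lipschitz continuous on $N$, and the numbers

$$\gamma_n(N)=\sup_{u\in N}\Big(\prod_{k=1}^n s_k(F'(u))\Big)^{1/n}$$

are finite. Nothing is assumed about singular vectors. They may vary arbitrarily with $u$ and need not be related to $(e_k)$. For comparison, we recall the center-type condition of [1].

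**Assumption 2.2.** For all $u\in U(x_0,r)$ and $v\in X$, there is $\phi\in X$ with $[F'(x_0)-F'(u)]v=F'(u)\phi$ and $\|\phi\|\le K_0\|u-x_0\|\|v\|$.

Taking inner products with $h$ gives $\|[F'(x_0)-F'(u)]^*h\|\le K_0\|u-x_0\|\|F'(u)^*h\|$, and so

$$(1-K_0\|u-x_0\|)\|F'(u)^*h\|\le\|F'(x_0)^*h\|\le(1+K_0\|u-x_0\|)\|F'(u)^*h\|. \tag{2.1}$$

Thus Assumption 2.2 implies Assumption 2.1 when $\sigma_k=s_k(F'(x_0))$ and $b_1<\min\{r,1/K_0\}$. The converse is false (Example 4.3).

Some statements use the following link between the two sequences. No qualification or concavity condition is placed on $\varphi$.

**Assumption 2.3.** $b_k=\varphi(\sigma_k)$, where $\varphi:(0,a]\to(0,\infty)$ is continuous and strictly increasing, $a\ge\sigma_1$, and $\varphi(0+)=0$.

If $\delta=\lambda\varphi(\lambda)$, then $\psi^{-1}(\delta)=\varphi(\lambda)$. In particular, $\psi^{-1}(\delta)/\delta$ is decreasing.

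We use two classical results.

**Theorem 2.4.**

(1) (Kirszbraun [11], see also [23].) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

(2) (Horn [8], see also [9, Section 3.6].) *Let $\tau_1\ge\dots\ge\tau_n>0$ and $\sigma_1\ge\dots\ge\sigma_n>0$ satisfy $\prod_{k\le m}\tau_k\le\prod_{k\le m}\sigma_k$ for $m\le n$, with equality for $m=n$. Then some real upper triangular matrix has diagonal $\tau_1,\dots,\tau_n$ and singular values $\sigma_1,\dots,\sigma_n$.*

We also need the standard bounds

$$\Delta(\delta,N)\le\sup\{\|x-x'\|:x,x'\in N,\ \|F(x)-F(x')\|\le2\delta\}\le2\Delta(\delta,N). \tag{2.2}$$

For the first, let $R$ select any point of $N$ consistent with the data. For the second, take the midpoint of $F(x)$ and $F(x')$ as data.

The next proposition replaces an arbitrary method by a Lipschitz continuous one.

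**Proposition 2.5.** *Let $P$ be an orthogonal projection in $X$ and $r,\delta>0$. Let $Q\subset X$ satisfy $x_0+Q\subset N$ and $\|Pz\|\le r$ for $z\in Q$. Then there is a map $g:Y\to PX$ with Lipschitz constant at most $r/\delta$ such that*

$$\|g(F(x_0+z))-Pz\|\le\sqrt2\,\Delta(\delta,N)\qquad(z\in Q).$$

*Proof.* Write $\Delta=\Delta(\delta,N)$, $L=r/\delta$ and $f(z)=F(x_0+z)$. For $z,z'\in Q$,

$$\|Pz-Pz'\|^2\le L^2\|f(z)-f(z')\|^2+4\Delta^2. \tag{2.3}$$

This follows from (2.2) if $\|f(z)-f(z')\|\le2\delta$, and from $\|Pz-Pz'\|\le2r$ otherwise.

Let $(1_z)_{z\in Q}$ be the standard basis of $\ell^2(Q)$, and put

$$p_z=(Lf(z),\sqrt2\,\Delta\,1_z)\in Y\oplus\ell^2(Q).$$

For $z\ne z'$, the right side of (2.3) equals $\|p_z-p_{z'}\|^2$. Hence $p_z\mapsto Pz$ is well defined and nonexpansive. By Theorem 2.4 (1), it has a nonexpansive extension $\tilde g:Y\oplus\ell^2(Q)\to PX$. The map $g(y)=\tilde g(Ly,0)$ has the required properties, because $\|(Lf(z),0)-p_z\|=\sqrt2\,\Delta$. $\square$

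**Proposition 2.6.** *Let Assumption 2.1 (1) hold. Let $V=V_1\oplus\dots\oplus V_m\subset X$ be an orthogonal sum, with projections $P_j$ onto $V_j$, $\dim V_j=n_j$ and $\dim V=n<\infty$. Let $r_j,d_j>0$ and*

$$Q=\{z\in V:\|P_jz\|\le r_j\text{ for all }j\}.$$

*If $x_0+Q\subset N$ and $\Delta(d_j,N)\le r_j/3$ for all $j$, then*

$$\prod_{j=1}^m\Big(\frac{d_j}{2r_j}\Big)^{n_j}\le\gamma_n(N)^n. \tag{2.4}$$

*Proof.* Let $g_j$ be the map given by Proposition 2.5 for $P_j$, $r_j$ and $d_j$, and put $L_j=r_j/d_j$. The map

$$\Phi:Q\to V,\qquad\Phi(z)=\sum_j g_j(F(x_0+z)),$$

is Lipschitz continuous. Since $\sqrt2/3<1/2$, we have $z-\Phi(z)\in\frac12Q$ for all $z\in Q$.

For $w\in\frac12Q$, the continuous map $z\mapsto w+z-\Phi(z)$ therefore sends $Q$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Phi(z)=w$. Thus $\Phi(Q)\supset\frac12Q$. Rademacher's theorem and the area formula give

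$$2^{-n}\operatorname{vol}Q\le\int_Q|\det\Phi'(z)|\,dz. \tag{2.5}$$

Let $z$ be an interior point of $Q$ at which $\Phi$ is differentiable. Put $T=F'(x_0+z)|_V$ and $B=(T^*T)^{1/2}:V\to V$. Passing to the limit in difference quotients, we obtain

$$\|P_j\Phi'(z)h\|\le L_j\|Th\|=L_j\|Bh\|\qquad(h\in V).$$

If $B$ is singular, so is $\Phi'(z)$. Otherwise, write $\Phi'(z)B^{-1}$ in an orthonormal basis adapted to $V_1,\dots,V_m$. The $n_j$ rows belonging to $V_j$ have length at most $L_j$, so Hadamard's inequality applies. In both cases,

$$|\det\Phi'(z)|\le\det B\,\prod_jL_j^{n_j}\le\gamma_n(N)^n\prod_jL_j^{n_j},$$

since $\det B=\prod_{k\le n}s_k(T)$. Inserting this in (2.5) gives (2.4). $\square$

## 3. Error estimates

We apply Proposition 2.6 first at one noise level and then at many levels together.

**Theorem 3.1.** *Let Assumption 2.1 (1) hold on $N$. Then for all $n\ge1$ and $\delta>0$, with $\delta/0=\infty$,*

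$$\Delta(\delta,N)\ge\frac13\min\Big\{b_n,\ \frac{\delta}{2\gamma_n(N)}\Big\}.$$

*Proof.* Otherwise there is $r$ with $3\Delta(\delta,N)<r<\min\{b_n,\delta/(2\gamma_n(N))\}$. The ball $Q$ of radius $r$ in $\operatorname{span}\{e_1,\dots,e_n\}$ satisfies $x_0+Q\subset S\subset N$. Proposition 2.6 with $m=1$ gives $\delta/(2r)\le\gamma_n(N)$, a contradiction. $\square$

**Theorem 3.2.** *Let Assumption 2.1 (1) hold on $M$. If $\delta_1,\dots,\delta_n>0$ satisfy $\Delta(\delta_k,M)\le b_k/8$ for $k\le n$, then*

$$\prod_{k=1}^n\frac{\delta_k}{2b_k}\le\sup_{u\in M}\ \prod_{k=1}^ns_k(F'(u)). \tag{3.1}$$

*Proof.* For $j\ge1$, put

$$\beta_j=2^{-j}b_1,\qquad r_j=\tfrac34\beta_j,\qquad I_j=\{k\le n:\beta_j<b_k\le2\beta_j\}.$$

For each nonempty $I_j$, let $V_j=\operatorname{span}\{e_k:k\in I_j\}$ and $d_j=\max_{k\in I_j}\delta_k$. Define $Q$ as in Proposition 2.6. For $z\in Q$ and $k\in I_j$,

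$$\sum_{l\ge k}z_l^2\le\sum_{i\ge j}r_i^2=\tfrac34\beta_j^2\le b_k^2.$$

Hence $x_0+Q\subset M$. Moreover, $\Delta(d_j,M)\le2\beta_j/8=r_j/3$, so (2.4) holds. Since $\delta_k\le d_j$ and $b_k\ge r_j$ for $k\in I_j$, inequality (3.1) follows. $\square$

### 3.1. Order optimality

The next theorem holds for every spectrum and every source function.

**Theorem 3.3.** *Let Assumption 2.1 hold on $M$, and let Assumption 2.3 hold. Then*

$$\limsup_{\delta\to0}\frac{\Delta(\delta,M)}{\psi^{-1}(\delta)}\ge\frac1{16K}.$$

*Proof.* Suppose not. Then there are $\Lambda>2K$ and $\delta_*>0$ such that $\Delta(\delta,M)\le\psi^{-1}(\delta)/(8\Lambda)$ for $\delta\le\delta_*$. Put $\delta_k=\min\{\Lambda b_k\sigma_k,\delta_*\}$. Since $\psi^{-1}(\delta)/\delta$ is decreasing,

$$\psi^{-1}(\delta_k)\le\Lambda\psi^{-1}(\delta_k/\Lambda)\le\Lambda\psi^{-1}(b_k\sigma_k)=\Lambda b_k.$$

Thus $\Delta(\delta_k,M)\le b_k/8$ for all $k$, and Theorem 3.2 gives

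$$\prod_{k\le n}\frac{\delta_k}{2Kb_k\sigma_k}\le1\qquad\text{for all }n.$$

This is impossible, because the factors are positive and all but finitely many equal $\Lambda/(2K)>1$. $\square$

For the classical source set $S$ we obtain the following.

**Corollary 3.4.** *Let Assumption 2.1 hold on $S$, let Assumption 2.3 hold, and let $\theta,p>0$.*

(1) *If $\sigma_k\asymp k^{-\theta}$, then there is $c>0$ with $\Delta(\delta,S)\ge c\,\psi^{-1}(\delta)$ for all small $\delta$.*

(2) *The same holds if $\log(1/\sigma_k)\asymp k^\theta$ for large $k$ and $\varphi(\lambda)\asymp(\log(1/\lambda))^{-p}$ for small $\lambda$.*

(3) *If $(\sigma_k)$ is arbitrary and $\varphi(\lambda)\asymp\lambda^p$, then $\Delta(\delta,S)=O(\delta^\kappa)$ is impossible for $\kappa>p/(p+1)$.*

*Proof.* (1) Write $\delta=\lambda\varphi(\lambda)$ with $\lambda\le\sigma_1$, and choose $n$ with $\sigma_{n+1}<\lambda\le\sigma_n$. Then $b_n\ge\varphi(\lambda)$. Since $n!\ge(n/3)^n$, we have $\gamma_n(S)\le C\sigma_{n+1}\le C\lambda$. Theorem 3.1 gives $\Delta(\delta,S)\ge\frac13\min\{1,1/(2C)\}\varphi(\lambda)$.

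(2) Here $\gamma_n(S)\le C\exp(-cn^\theta)$ and $b_n\asymp n^{-\theta p}$. The least $n$ with $C\exp(-cn^\theta)\le\delta$ satisfies $n^\theta=O(\log(1/\delta))$. For this $n$, Theorem 3.1 gives a lower bound of order $(\log(1/\delta))^{-p}\asymp\psi^{-1}(\delta)$.

(3) Choose $q>p$ with $q/(q+1)<\kappa$, and let $M'$ be the tail set for the sequence $\varepsilon\sigma_k^q$. If $x_0+z\in M'$, the indices with $2^{-j}\sigma_1<\sigma_k\le2^{1-j}\sigma_1$ contribute at most $C\varepsilon^24^{-j(q-p)}$ to $\sum z_k^2/b_k^2$. Hence $M'\subset S$ for small $\varepsilon$. By Theorem 3.3, $\Delta(\delta,M')$ is not $o(\delta^{q/(q+1)})$, and so neither is $\Delta(\delta,S)$. $\square$

The local degree of ill-posedness in [10] is defined at each point separately. For continuously differentiable operators, such pointwise information is enough.

**Corollary 3.5.** *Let Assumptions 2.1 (1) and 2.3 hold, and let $F'$ be norm continuous on $N$. Suppose that $s_k(F'(u))=O(\sigma_k)$ for each $u\in N$, with a constant that may depend on $u$. If $N=M$, then $\Delta(\delta,M)$ is not $o(\psi^{-1}(\delta))$. If $N=S$, then statements (1)–(3) of Corollary 3.4 hold.*

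*Proof.* The set $N-x_0$ is the closed unit ball of a Banach space continuously embedded in $X$. The open unit ball of that space is covered by the relatively closed sets

$$\{z:s_k(F'(x_0+z))\le K\sigma_k\text{ for all }k\},\qquad K=1,2,\dots$$

By Baire's theorem, Assumption 2.1 holds on some subset $u_1+\varepsilon(N-x_0)$ of $N$, with $0<\varepsilon\le1$. This is a set of the same type, with center $u_1$ and source function $\varepsilon\varphi$. Its rate is $\varepsilon\psi^{-1}(\delta/\varepsilon)\ge\varepsilon\psi^{-1}(\delta)$. Apply Theorem 3.3 or Corollary 3.4 to it. $\square$

### 3.2. Monotone operators

Let $A_0$ be the operator with $A_0e_k=\sigma_ke_k$. If $A_0=F'(x_0)$, then by (2.1) Assumption 2.2 implies condition (i) below with $c=1/(1+K_0r)$, however large $K_0r$ is. The proof uses the Lavrentiev equation to parametrize the graph of $F$, as in Minty [15].

**Theorem 3.6.** *Let Assumption 2.3 hold. Let $F:U(x_0,r)\to X$ be monotone and continuously Fréchet differentiable, with $r>3b_1$. Suppose that, for some $c>0$, one of the following holds for all $u\in U(x_0,r)$ and $h\in X$:*

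(i) $\|F'(u)^*h\|\ge c\|A_0h\|$;

(ii) $\|F'(u)h\|\ge c\|A_0h\|$;

(iii) $\langle F'(u)h,h\rangle\ge c\langle A_0h,h\rangle$.

*Then $\Delta(\delta,M)\le(6+16/c)\,\psi^{-1}(\delta)$ for all small $\delta$.*

*Proof.* Write $\delta=\lambda\varphi(\lambda)$, and put $\alpha=c\lambda/4$ and $W_u=\alpha(F'(u)+\alpha I)^{-1}$. Let $P$ be the projection onto the span of the $e_k$ with $\sigma_k\ge\lambda$. Since $F'(u)$ is monotone, $\|W_u\|\le1$ and $\|F'(u)W_u\|\le\alpha$.

Under (ii), $c\lambda\|PW_uv\|\le\|F'(u)W_uv\|\le\alpha\|v\|$. Under (i), the same argument applies to the adjoints. Under (iii),

$$c\lambda\|PW_uv\|^2\le\langle F'(u)W_uv,W_uv\rangle\le\alpha\|v\|^2.$$

In each case,

$$\|PW_uP\|\le\tfrac12. \tag{3.2}$$

Let $x,x'\in M$ satisfy $\|F(x)-F(x')\|\le2\delta$. Put $h=x-x'$ and $w=h+(F(x)-F(x'))/\alpha$, and consider

$$F(u_t)+\alpha(u_t-x')=F(x')+t\alpha w,\qquad0\le t\le1.$$

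By monotonicity, solutions are unique and satisfy $\|u_t-u_s\|\le|t-s|\|w\|$. Clearly $u_0=x'$ and $u_1=x$. Every solution therefore obeys $\|u_t-x_0\|\le3b_1+8\varphi(\lambda)/c$, and this bound is less than $r$ for small $\delta$.

It follows that the set of $t$ for which a solution exists is closed in $[0,1]$. It is also open, by the inverse function theorem. Thus $u_t$ is a $C^1$ path on $[0,1]$ with derivative $W_{u_t}w$, and $h=\int_0^1W_{u_t}w\,dt$. By (3.2),

$$\|Ph\|\le\tfrac12\|Ph\|+\|(I-P)h\|+2\delta/\alpha.$$

Since $\|(I-P)h\|\le2\varphi(\lambda)$ and $2\delta/\alpha=8\varphi(\lambda)/c$, we get $\|h\|\le(6+16/c)\varphi(\lambda)$. Now use (2.2). $\square$

### 3.3. The attainable rates

It remains to show that (3.1) is the only restriction. The key step is to approximate a diagonal matrix by a nonlinear map whose derivative may have much smaller trailing singular values.

**Lemma 3.7.** *Let $\tau_1\ge\dots\ge\tau_n>0$ and $\sigma_1\ge\dots\ge\sigma_n>0$ satisfy $\prod_{k\le m}\tau_k\le\prod_{k\le m}\sigma_k$ for $m\le n$. Let $D=\operatorname{diag}(\tau_k)$ and $\eta>0$. Then there is a smooth map $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ and*

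$$\|D^{-1}f(z)-z\|\le\eta,\qquad s_k(f'(z))\le3\sigma_k\qquad(z\in\mathbb R^n,\ k\le n).$$

*Proof.* Apply Theorem 2.4 (2) with $\sigma_n$ replaced by the number in $(0,\sigma_n]$ that makes the full products equal. This gives a real upper triangular matrix $T$ with $T_{kk}=\tau_k$ and $s_k(T)\le\sigma_k$.

For $\omega>1$, put $\omega_k=\omega^k$, and define the $j$-th component of $f(z)$ to be

$$\tau_j\Big(z_j+\frac{\sin2\omega_jz_j}{2\omega_j}\Big)+2\cos(\omega_jz_j)\sum_{k>j}T_{jk}\frac{\sin\omega_kz_k}{\omega_k}.$$

Let $\Theta=\operatorname{diag}(\cos\omega_kz_k)$. Differentiation gives

$$f'(z)=2\,\Theta T\Theta+E,$$

where $E$ is diagonal with entries

$$E_{jj}=-2\sin(\omega_jz_j)\sum_{k>j}T_{jk}\frac{\omega_j}{\omega_k}\sin(\omega_kz_k).$$

Both $f(z)-Dz$ and $E$ are $O(1/\omega)$, uniformly in $z$. For large $\omega$, the first assertion holds and $\|E\|\le\sigma_n$. Since $\|\Theta\|\le1$, we then have $s_k(f'(z))\le2\sigma_k+\sigma_n\le3\sigma_k$. $\square$

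We can now prove the main result.

**Theorem 3.8.** *Let $(b_k)$ and $(\sigma_k)$ be positive nonincreasing null sequences, and let $M$ be the tail set (1.4). Let $\rho$ be an increasing bijection of $[0,\infty)$ with $\rho(\delta)/\delta$ nonincreasing. The following are equivalent.*

(a) *There are a Hilbert space $Y$ and an operator $F$, satisfying Assumption 2.1 on $M$, for which $\Delta(\delta,M)=O(\rho(\delta))$ as $\delta\to0$.*

(b) *There is $C>0$ such that*

$$\prod_{k=1}^n\rho^{-1}(b_k/C)\le\prod_{k=1}^nb_k\sigma_k\qquad\text{for all }n\ge1.$$

*If (b) holds, then $F$ can be chosen injective and continuously Fréchet differentiable on $X$, with $s_k(F'(u))\le\sigma_k$ for all $k$ and all $u\in X$, and with $\Delta(\delta,M)\le10C\rho(\delta)$ for all $\delta>0$.*

*Proof.* Note that $\rho^{-1}(\varepsilon)/\varepsilon$ is nondecreasing in $\varepsilon$.

Assume (a). Since $\Delta(\delta,M)\le b_1$, there is $C_0>0$ with $\Delta(\delta,M)\le C_0\rho(\delta)$ for all $\delta>0$. Theorem 3.2 with $\delta_k=\rho^{-1}(b_k/(8C_0))$ gives

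$$\prod_{k\le n}\frac{\delta_k}{2K}\le\prod_{k\le n}b_k\sigma_k.$$

As $\rho^{-1}(b_k/(16KC_0))\le\delta_k/(2K)$, statement (b) holds with $C=16KC_0$.

Now assume (b). We construct $F$ in three steps.

*Step 1: splitting into finite blocks.* Put

$$t(\varepsilon)=\frac{\rho^{-1}(\varepsilon/C)}{2\varepsilon},\qquad\tau_k=t(b_k),\qquad L_n=\sum_{k\le n}\log\frac{\sigma_k}{\tau_k},\qquad L_0=0.$$

The function $t$ is nondecreasing, so $(\tau_k)$ is nonincreasing. By (b), $L_n\ge n\log2$. In particular $\tau_n\le(\sigma_1\cdots\sigma_n)^{1/n}\to0$, and hence $t(0+)=0$.

Let $n_0=0$, and for $i\ge1$ let $n_i$ minimize $L_n$ over $n>n_{i-1}$. The minimum exists because $L_n\to\infty$. Then $L_m\ge L_{n_{i-1}}$ for all $m\ge n_{i-1}$. Thus the hypothesis of Lemma 3.7 holds on each block $J_i=\{n_{i-1}+1,\dots,n_i\}$.

*Step 2: the operator.* Let $P_i$ be the projection onto $X_i=\operatorname{span}\{e_k:k\in J_i\}$, and let $D_i=\operatorname{diag}(\tau_k)_{k\in J_i}$. Put $\mu_i=\sigma_{n_i}$, and choose $\varepsilon_i>0$ with $t(\varepsilon_i)\le\mu_i$. Let $f_i:X_i\to X_i$ be the map from Lemma 3.7 with

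$$\|D_i^{-1}f_i(z)-z\|\le2^{-i}\varepsilon_i. \tag{3.3}$$

Define $F:X\to X\oplus X$ by

$$F(x_0+z)=\frac14\Big(\sum_if_i(P_iz),\ \sum_i\mu_iP_iz\Big).$$

The first series converges because its terms are orthogonal and $\|f_i(P_iz)\|\le3\sigma_1\|P_iz\|$. The second component makes $F$ injective.

Index the singular values of the derivative of the $i$-th block by $k\in J_i$. They are at most

$$\tfrac14(9\sigma_k^2+\mu_i^2)^{1/2}\le\sigma_k.$$

Different blocks act between mutually orthogonal subspaces, and $\sigma_k\to0$. So the derivatives of the partial sums converge in operator norm, uniformly on $X$, and $F$ is continuously Fréchet differentiable. The singular values of $F'(u)$ are the decreasing rearrangement of those of the blocks. Hence $s_k(F'(u))\le\sigma_k$.

*Step 3: the method.* Given $\delta>0$, put $\varepsilon=C\rho(\delta)$, so that $t(\varepsilon)=\delta/(2\varepsilon)$. From data $y^\delta=(y',y'')$, estimate the coordinate $z_k$, $k\in J_i$, by

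$$\begin{cases}0,&b_k\le\varepsilon,\\ 4y'_k/\tau_k,&b_k>\varepsilon\text{ and }\varepsilon_i<\varepsilon,\\ 4y''_k/\mu_i,&b_k>\varepsilon\text{ and }\varepsilon_i\ge\varepsilon.\end{cases}$$

For $x_0+z\in M$, the discarded coordinates have norm at most $\varepsilon$. By (3.3), the systematic error in the remaining coordinates is at most $\sum_i2^{-i}\varepsilon=\varepsilon$. Every divisor used is at least $t(\varepsilon)$, so the noise contributes at most $4\delta/t(\varepsilon)=8\varepsilon$. The total error is at most $10\varepsilon=10C\rho(\delta)$. $\square$

**Remark 3.9.** Let $F$ be linear with $s_k(F)\le\sigma_k$. Some unit vector $h\in\operatorname{span}\{e_1,\dots,e_k\}$ has $\|Fh\|\le\sigma_k$, so (2.2) gives

$$\Delta(\delta,M)\ge\min\{b_k,\delta/\sigma_k\}. \tag{3.4}$$

Taking $\delta=b_k\sigma_k$ shows that the rate $\rho$ requires $\rho^{-1}(b_k/C)\le b_k\sigma_k$ for each $k$. Conversely, under this condition spectral truncation attains the rate $\rho$ for $F=A_0$. Admitting nonlinear operators thus replaces these inequalities by their partial products.

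## 4. Examples

The first example shows that the geometric mean in Theorem 3.1 and the upper limit in Theorem 3.3 cannot be avoided.

**Example 4.1.** Let $\sigma_k=b_k=\exp(-k)$, so that $\psi^{-1}(\delta)=\delta^{1/2}$. Put $m_0=0$, $m_i=i!$ for $i\ge1$, and

$$\tau_k=\exp\big(-(m_{i-1}+1+m_i)/2\big)\qquad(m_{i-1}<k\le m_i).$$

This is the geometric mean of the $\sigma_k$ over the block, so $\prod_{k\le n}\tau_k\le\prod_{k\le n}\sigma_k$ for all $n$. Choose a continuous nondecreasing function $\tau$ with $\tau(b_k)=\tau_k$, and set $\rho^{-1}(\varepsilon)=\varepsilon\tau(\varepsilon)$.

Theorem 3.8 (b) holds with $C=1$. At the noise levels $\delta_i=b_{m_i}\tau_{m_i}$, the resulting operator satisfies

$$\Delta(\delta_i,M)\le10\,b_{m_i}=\delta_i^{2/3+o(1)}.$$

By (3.4), every one of its linearizations has error at least $c\,\delta^{1/2}$ for all small $\delta$. The exponent $2/3$ is extremal, since $\gamma_n(M)\le\exp(-n/2)$ and Theorem 3.1 give $\Delta(\delta,M)\ge c\,\delta^{2/3}$ for all small $\delta$.

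**Example 4.2.** Let $x_0=0$ and $\sigma_k=1/k$. A bound on the singular values at $x_0$ alone is not enough. The operator $F(x)=A_0x+\|x\|^2x$ has $F'(0)=A_0$ and satisfies

$$\langle F(x)-F(x'),x-x'\rangle\ge\tfrac14\|x-x'\|^4.$$

Hence $\Delta(\delta,M)=O(\delta^{1/3})$, which is $o(\psi^{-1}(\delta))$ for $\varphi(\lambda)=\lambda^p$ with $p<1/2$.

Our lower bounds also do not assert local ill-posedness at individual points. The operator $F(x)=(A_0x,\|x\|^2)\in X\oplus\mathbb R$ has a continuous inverse on its range, because weak convergence together with convergence of norms implies strong convergence. Nevertheless $s_{k+1}(F'(u))\le1/k$, so Corollary 3.4 (1) applies. This is why our results are compatible with counterexamples of the kind given in [5, 20].

Next we give a monotone equation whose optimal rate is now determined, although Assumption 2.2 fails.

**Example 4.3.** Let $X=L^2(0,1)$, $x_0=0$, and let $G$ be the Green operator of $-d^2/dt^2$ with Dirichlet conditions. With a power nonlinearity like that of [1, Example 4.5], put

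$$F(x)=G\,g(Gx),\qquad g(\xi)=\xi+|\xi|^{1/m}\xi,\qquad m\in\mathbb N.$$

Since $G:X\to C[0,1]$ is bounded, $F$ is continuously differentiable, with $F'(u)=G\,g'(Gu)\,G$. Thus $A_0=F'(0)=G^2$ and $\sigma_k=(\pi k)^{-4}$.

On each ball, $A_0\le F'(u)\le KA_0$ for some $K$. So $F$ is monotone, and both Assumption 2.1 and condition (iii) of Theorem 3.6 hold. For every $\varphi$ as in Assumption 2.3, we conclude that

$$\Delta(\delta,S)\asymp\Delta(\delta,M)\asymp\psi^{-1}(\delta)\qquad(\delta\to0).$$

Assumption 2.2 would force $Gv/g'(Gu)\in H^2(0,1)$ for all $v$ and all small $u$. This fails at $t=1/2$ when $Gv=\sin\pi t$ and $Gu=\varepsilon\sin2\pi t$, for every $\varepsilon>0$.

For dissipative evolution equations, the classical volume estimates bound exactly the product in (3.1).

**Example 4.4.** Let $X$ be the space of divergence-free, mean-zero $L^2$ vector fields on the two-dimensional torus. Let $A$ be the Stokes operator, with eigenvectors $e_k$ and eigenvalues $\lambda_k\asymp k$. Fix $\nu,T>0$ and $f\in X$, and let $F(x)=u(T)$, where $u$ solves the Navier–Stokes equations

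$$u'+\nu Au+B(u,u)=f,\qquad u(0)=x.$$

We use three standard facts [22, Chapters III, V and VI]. The map $F$ is differentiable. The integral $\int_0^T\|\nabla u\|^2dt$ is bounded for $x$ in bounded sets. Finally, $F'(x)$ multiplies the volume of an $n$-dimensional parallelepiped by

$$\exp\Big(-\int_0^T\sum_{k\le n}\big[\nu\|\nabla\phi_k\|^2+\langle B(\phi_k,u),\phi_k\rangle\big]\,dt\Big),$$

where $\phi_1(t),\dots,\phi_n(t)$ is an orthonormal basis of the transported subspace.

By Ladyzhenskaya's inequality,

$$|\langle B(\phi_k,u),\phi_k\rangle|\le C\|\nabla u\|\|\nabla\phi_k\|\le\tfrac\nu2\|\nabla\phi_k\|^2+\tfrac{C^2}{2\nu}\|\nabla u\|^2.$$

Also $\sum_{k\le n}\|\nabla\phi_k\|^2\ge\sum_{k\le n}\lambda_k\ge cn^2$.

Now take any $x_0\in X$ and $s,R>0$, and put $b_k=R\lambda_k^{-s/2}$. Then $S$ is the $H^s$ ball of radius $R$ about $x_0$, and the estimates above give $\gamma_n(S)\le C'\exp(-c'n)$. Theorem 3.1, with the least $n$ for which this bound is at most $\delta$, yields

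$$\Delta(\delta,S)\ge c''\,(\log(1/\delta))^{-s/2}\qquad\text{for all small }\delta.$$

For $s=1$ and $x_0,f\in H^1$, this matches the stability estimate of Nickl and Titi [19, Theorem 1]. Their lower bound [19, Theorem 2] uses $f=0$ and solutions on which the nonlinear term vanishes, and they conjecture that similar instability persists when that term is present. The bound above shows that worst-case logarithmic instability holds near every initial state, for every viscosity and every force.

**Remark 4.5.** Two questions are not settled here. Theorem 3.8 concerns the tail set $M$, and we do not know the exact criterion on $S$ for arbitrary spectra. We also do not know the exact criterion within the class of monotone operators, since the construction in Theorem 3.8 does not provide monotonicity.

## References

[1] I.K. Argyros and S. George, *Expanding the applicability of Lavrentiev regularization methods for ill-posed equations under general source condition*, Nonlinear Funct. Anal. Appl., **19** (2014), 177–192.

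[2] A.S. Besicovitch, *On two problems of Loewner*, J. London Math. Soc., **27** (1952), 141–144.

[3] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, *Optimal stable nonlinear approximation*, Found. Comput. Math., **22** (2022), 607–648.

[4] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, Boston, 1999.

[5] H.W. Engl, K. Kunisch and A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems, **5** (1989), 523–540.

[6] B. Hofmann and O. Scherzer, *Factors influencing the ill-posedness of nonlinear problems*, Inverse Problems, **10** (1994), 1277–1297.

[7] T. Hohage and F. Weidling, *Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods*, SIAM J. Numer. Anal., **55** (2017), 598–620.

[8] A. Horn, *On the eigenvalues of a matrix with prescribed singular values*, Proc. Amer. Math. Soc., **5** (1954), 4–7.

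[9] R.A. Horn and C.R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[10] S. Kindermann and B. Hofmann, *Operator ordering by ill-posedness in Hilbert and Banach spaces*, arXiv:2502.03164 (2025).

[11] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., **22** (1934), 77–108.

[12] H. Koch, A. Rüland and M. Salo, *On instability mechanisms for inverse problems*, Ars Inven. Anal. (2021), Paper No. 7.

[13] P. Mahale and M.T. Nair, *Lavrentiev regularization of nonlinear ill-posed equations under general source condition*, J. Nonlinear Anal. Optim., **4** (2013), 193–204.

[14] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems, **17** (2001), 1435–1444.

[15] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346.

[16] M.T. Nair and U. Tautenhahn, *Lavrentiev regularization for linear ill-posed problems under general source conditions*, Z. Anal. Anwendungen, **23** (2004), 167–185.

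[17] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math., **60** (1954), 383–396.

[18] A. Neubauer, *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*, SIAM J. Numer. Anal., **34** (1997), 517–527.

[19] R. Nickl and E.S. Titi, *On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier–Stokes equations*, arXiv:2307.08136 (2023).

[20] E. Schock, *Non-linear ill-posed equations: counter-examples*, Inverse Problems, **18** (2002), 715–717.

[21] U. Tautenhahn, *On the method of Lavrentiev regularization for nonlinear ill-posed problems*, Inverse Problems, **18** (2002), 191–207.

[22] R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed., Springer, New York, 1997.

[23] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67** (1945), 83–93.

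[24] H. Weyl, *Inequalities between the two kinds of eigenvalues of a linear transformation*, Proc. Nat. Acad. Sci. U.S.A., **35** (1949), 408–411.
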